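# DADAM under Heavy Tails: Unsynchronized Learning Rates Give Higher Confidence and Superlinear Speedup

Claude

*Autonomous unpublished manuscript*

In the decentralized adaptive method DADAM of Nazari, Tarzanagh and Michailidis, agents average their iterates but keep their own second-moment estimates. Later work treats the resulting disagreement between learning rates as a defect. We ask whether it can be an advantage, and show that it is one when $n$ agents sample a common loss whose stochastic gradients have only $q\in(1,2]$ moments. For convex losses, we determine the best regret attainable with probability $1-\delta$, up to logarithmic and network factors. It scales as $\delta^{-1/(2nq)}$, whereas the centralized method with the same samples cannot improve on the exponent $1/(2q)$. Hence $\log(1/\delta)$ agents attain the optimal rate with high probability, without clipping and without knowing $q$. For bounded nonconvex losses and $q<2$, the scalar form of DADAM has a superlinear speedup. It needs polynomially fewer samples than centralized AdaGrad-Norm or AMSGrad-Norm with any batch size and any step-sizes.

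Adaptive gradient method. Distributed optimization. Heavy-tailed noise. High-probability regret.

## 1 Introduction

AdaGrad [1] and AMSGrad [2] divide each step by a nondecreasing statistic of the past gradients, which we call an *accumulator*. This removes the need to know the size of the gradients. It also lets one unusually large gradient slow the method for the rest of the run. Such gradients are common when the noise has only a finite $q$-th moment with $q\le2$, a model motivated by the training of attention networks [3].

The consequences for a single learner have been studied in detail. For convex losses on a bounded domain, AdaGrad has the optimal *expected* regret $O(T^{1/q})$ without knowing $q$ [4]; see [5] for dynamic regret. Its dependence on the failure probability $\delta$ can, however, be polynomial [6], and the same holds for Adam with $\beta_2=1-1/T$ [6, 7]. The known remedies clip gradients at a level computed from the moment bound [6, 8].

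For bounded nonconvex objectives, the best known guarantee for AdaGrad-Norm is $O(\epsilon^{-2q/(q-1)})$ samples to reach gradient norm $\epsilon$ [9]; unbounded objectives are treated in [9, 10]. The minimax order is $\epsilon^{-(3q-2)/(q-1)}$ [3, 11]. Explicit clipping or normalization attains it, and both devices have been extended to networks [12, 13].

DADAM [14] runs an AMSGrad-type method at each node of a network and mixes only the iterates. It also relaxes the maximum in AMSGrad by a parameter $\beta_3$. Chen, Karimi, Zhao and Li [15] showed that DADAM can converge to a wrong point when the local losses differ, and repaired it by a consensus step on the second moments. Recent federated methods also work to align the local preconditioners [16].

The authors of [14] argue that DADAM can outperform centralized adaptive methods on the strength of a $1/\sqrt{nT}$ rate. A centralized method can obtain that rate by averaging $n$ gradients per round. We therefore ask a stricter question:

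> Can DADAM beat its centralized counterpart when both use the same number of samples and communication is free?

It can, because its learning rates disagree. The network moves at the average of the local learning rates, so it stalls only if every agent has met an outlier. The effect resembles the confidence boosting of median-of-means [17], although the algorithm contains no robust aggregation. Our contributions are as follows.

- Theorems 4 and 6 give matching bounds on the average regret that optimally tuned DADAM guarantees with probability $1-\delta$. Under the second-moment assumption of [14], and for $1-\beta_3\ge1/T$, it is
$$\Big(\frac{1-\beta_3}{T\,\delta^{1/n}}\Big)^{1/4}$$
up to logarithmic and network factors, whenever this is at most one. The centralized method obeys the same lower bound with $n\delta$ in place of $\delta^{1/n}$. Corollary 5 upgrades the rate of [4] to high probability for smooth losses, without the clipping used in [6, 8].
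- Theorems 8 and 9 separate the two methods at constant confidence. On bounded nonconvex objectives, $n$ agents reduce the number of rounds by a factor $n^{q/(2q-2)}$. The total sample complexity improves on [9] for every $q<2$. It reaches the minimax exponent for $q\le4/3$, and for all $q$ after a change to the mixing step and the initialization.
- Theorem 11 treats partial sharing of second moments. The number $n$ in the confidence exponent becomes the domination number of the sharing graph.

Section 2 describes the algorithms, Sections 3 and 4 state the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

### 1.1 Mathematical Preliminaries and Notations

We fix $q\in(1,2]$ and put $r=1-1/q\in(0,1/2]$, so that $1/r$ is the exponent conjugate to $q$. Agents, rounds and coordinates are indexed by $i\in[n]$, $t\in[T]$ and $d\in[p]$. Products, quotients and roots of vectors are entrywise.

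The Euclidean norm is $\|\cdot\|$. For a sequence $z=(z_t)$ we write $\|z\|_{[s]}=(\sum_t\|z_t\|^s)^{1/s}$. We put $\bar x_t=\frac1n\sum_ix_{i,t}$, and $\mathbb E_t$ denotes expectation given the history before round $t$. Positive constants $c,C$ depend only on $q,\beta_1,\beta_2$ unless stated otherwise. The symbols $\tilde O,\tilde\Omega$ hide logarithms.

For a doubly stochastic matrix $W$ with second singular value $\sigma_2<1$, define
$$\tau=1+\sum_{h\ge0}\max_i\sum_j\big|[W^h]_{ij}-\tfrac1n\big|.$$
The inner sum is at most $\min\{2,\sqrt n\,\sigma_2^h\}$, so $\tau\le C\log(2n)/(1-\sigma_2)$.

## 2 Problem Formulation and Algorithm

In round $t$, agent $i$ plays $x_{i,t}\in\mathcal X$ and receives a stochastic gradient $g_{i,t}$ of a loss $f_t$ at that point. The loss is common to all agents, as in data-parallel training on shuffled data. Some restriction of this kind is needed, by the example in [15].

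**Algorithm 1 (DADAM [14]).** Start from $x_{i,1}=x_1$, $m_{i,0}=\upsilon_{i,0}=0$ and $\hat\upsilon_{i,0}=(1-\beta_3)b_0^2$, where $\beta_1,\beta_2,\beta_3\in[0,1)$. In round $t$, agent $i$ computes

1. $m_{i,t}=\beta_1m_{i,t-1}+(1-\beta_1)g_{i,t}$;
2. $\upsilon_{i,t}=\beta_2\upsilon_{i,t-1}+(1-\beta_2)g_{i,t}^2$;
3. $\hat\upsilon_{i,t}=\beta_3\hat\upsilon_{i,t-1}+(1-\beta_3)\max(\hat\upsilon_{i,t-1},\upsilon_{i,t})$;
4. $y_{i,t}=\sum_j[W]_{ij}x_{j,t}$;
5. $x_{i,t+1}=\Pi_{\mathcal X}\big[y_{i,t}-\alpha_tm_{i,t}/\sqrt{\hat\upsilon_{i,t}}\big]$.

As in [15], we include a stabilizer $b_0>0$. Making it small costs only logarithms. The set $\mathcal X$ will be a box or $\mathbb R^p$, where the weighted projection of [14] equals the Euclidean one.

Put $k=1/(1-\beta_3)$, $b_{i,t}=\sqrt{k\hat\upsilon_{i,t}}$ and $a_t=\alpha_t\sqrt k$. Lines 3 and 5 become
$$b_{i,t}^2=b_{i,t-1}^2+\Big(\upsilon_{i,t}-\frac{b_{i,t-1}^2}{k}\Big)_+,\qquad x_{i,t+1}=\Pi_{\mathcal X}\Big[y_{i,t}-a_t\frac{m_{i,t}}{b_{i,t}}\Big].\tag{1}$$
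The case $k=1$ is AMSGrad. We also allow $k=\infty$ in (1), which is AdaGrad when $\beta_1=\beta_2=0$.

The *centralized counterpart* is a single copy of Algorithm 1. In each round it uses the average of the $n$ agents' stochastic gradients at its iterate. Both methods draw $nT$ samples.

For a deterministic comparator sequence $u_1,\dots,u_T\in\mathcal X$, let
$${\bf Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(u_t)\big),\qquad D_{T,d}=\sum_{t=1}^{T-1}|u_{t+1,d}-u_{t,d}|.$$
Taking $u_t$ to minimize $f_t$ gives the dynamic regret of [14]. A constant sequence gives static regret.

## 3 Convergence Analysis

The following assumptions are in force throughout.

**Assumption 1.** $W$ is nonnegative and doubly stochastic, and $\sigma_2<1$.

**Assumption 2.** The losses $f_t$ are fixed in advance and have $\rho$-Lipschitz gradients on $\mathcal X$.

**Assumption 3.** Given the history, $g_{1,t},\dots,g_{n,t}$ are independent, $\mathbb E_tg_{i,t}=\nabla f_t(x_{i,t})$, and $\mathbb E_t|g_{i,t,d}|^q\le\xi^q$ for all $d$.

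### 3.1 Convex Case

Here the losses are convex and $\mathcal X$ is a closed box with sides at most $\gamma$.

**Theorem 4.** *Let $b_0\le\xi$, $a_t=a$ and $\delta\in(0,1)$. Put $\ell=\log\frac{6npT\xi}{b_0\delta}$ and $G=\tau(\xi+\rho\gamma\sqrt p)$. With probability at least $1-\delta$, DADAM satisfies*
$${\bf Reg}_T\le C\ell^2\left[\frac{\gamma\,\xi\,T^{1/q}}{a\,\delta^{1/(nq)}}\sum_{d=1}^p(\gamma+D_{T,d})+pG\Big(\gamma^{1-2r}a^{2r}T^{1/q}+\frac{aT}{\sqrt k}\Big)\right].$$

Substituting $k=T$ and $a=\gamma$ gives a tuning that does not involve $q$, $\xi$, $\rho$ or the network.

**Corollary 5.** *Let $b_0\le\xi$, $\beta_3=1-1/T$, $\alpha_t=\gamma/\sqrt T$ and $n\ge\log(1/\delta)$. With probability at least $1-\delta$, the static regret of DADAM is at most $C\ell^2pG\gamma\,T^{1/q}$.*

To state sharpness, consider the instances with $\mathcal X=[0,1]$, $\xi=\rho=1$ and a constant comparator. For a given method, let $Q_\delta$ be the infimum of the numbers $R$ for which some nonincreasing step-size sequence ensures $\mathbb P({\bf Reg}_T>RT)\le\delta$ on all these instances. Define
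$$\psi(\Theta)=\min\Big\{1,\ \big(\min\{k,T\}\,T^{2r}\big)^{-1/4}\,\Theta^{1/(2q)}\Big\}.$$

**Theorem 6.** *Let $T\ge2$, $\delta\le1/12$ and $b_0\le1$.*

*(a) For DADAM with $1\le k\le T^{2r}$,*
$$\frac{c}{\sqrt{\log(3n)}}\,\psi(\delta^{-1/n})\le Q_\delta\le C\tau\ell^2\,\psi(\delta^{-1/n}).$$
*The lower bound holds for every $k\in[1,\infty]$.*

*(b) For the centralized counterpart and every $k\in[1,\infty]$, we have $Q_\delta\ge c\,\psi(n^{1-q}/\delta)$.*

**Remark 7.** The two distinctive features of DADAM have separate roles. The parameter $\beta_3$ moves the rate from $T^{-r/2}$ at $k=1$ to $T^{-r}$ at $k=T^{2r}$. The separate accumulators divide the confidence exponent by $n$. For example, take $\delta=1/(nT^2)\le1/12$ and $n\ge\log(1/\delta)$. The centralized method then suffers linear regret with probability above $\delta$, for every $\beta_3$ and every nonincreasing schedule. DADAM has regret $\tilde O(\tau T^{1/q})$ with probability $1-\delta$.

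### 3.2 Nonconvex Case

Now let $\mathcal X=\mathbb R^p$ and $f_t=f$, with $\sup f-\inf f\le\Delta$ as in [6, 9]. We use the *scalar form* of both methods: $\beta_1=\beta_2=0$ and $\upsilon_{i,t}=\|g_{i,t}\|^2$. Accordingly, the moment bound in Assumption 3 becomes $\mathbb E_t\|g_{i,t}\|^q\le\xi^q$. The centralized counterpart is AMSGrad-Norm for $k=1$ and AdaGrad-Norm for $k=\infty$.

**Theorem 8.** *Let $k\ge T$, $a_t=a=\sqrt{n\Delta/\rho}$ and $\ell_0=1+\log(n(1+T\xi/b_0))$.*

*(a) Scalar DADAM satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2\le5\sqrt{\frac{\rho\Delta}{n}}\Big(\frac{\xi}{T^{r}}+\frac{b_0}{T}\Big)+C\ell_0^2\Big(\frac{\xi^2}{T^{2r}}+\frac{n\tau^2\rho\Delta}{T}\Big).\tag{2}$$

*(b) Let $b_0=\rho a$ and $J=\lceil\log(2n)/(1-\sigma_2)\rceil$. If the agents instead mix $J$ times after stepping, so that*
$$x_{i,t+1}=\sum_j[W^J]_{ij}\big(x_{j,t}-a\,g_{j,t}/b_{j,t}\big),$$
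*then (2) holds with $n\tau^2$ replaced by $1$.*

The leading term of (2) decreases like $n^{-1/2}$, although the variance may be infinite. Averaging the gradients first yields only $n^{-r}$.

**Theorem 9.** *There are absolute constants $\rho,\Delta,\xi$ with the following property. For all $n$, $T$, $k\in[1,\infty]$, $b_0>0$ and positive step-sizes $a_1,\dots,a_T$, there is an instance on which the scalar centralized counterpart satisfies, with probability at least $31/32$,*
$$\min_{t\in[T]}\|\nabla f(x_t)\|^2\ge\frac{(nT)^{-r}}{16\,(5+\log_2(nT))^2}.$$

For comparison, the lower bound in [9, Theorem 3.3] concerns one-dimensional AdaGrad with a constant step-size and has the minimax exponent. Theorem 9 has the exponent of the upper bound in [9, Theorem 4.2].

#### 3.2.1 How Many Samples Does Disagreement Save?

Fix $\rho,\Delta,\xi$ as in Theorem 9, and call a run $\epsilon$-accurate if the left side of (2) is at most $\epsilon^2$. One agent needs $\tilde\Omega(\epsilon^{-2/r})$ rounds. For $q<2$, a fixed network and small $\epsilon$, the first term of (2) dominates, so $O(\epsilon^{-2/r}n^{-1/(2r)})$ rounds suffice. The speedup $n^{1/(2r)}$ is superlinear. Letting $n$ grow changes the exponent of the total number of samples.

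**Corollary 10.** *The total number of samples $nT$ for $\epsilon$-accuracy is as follows. The upper bounds use a suitable $n$, and the two middle rows assume a spectral gap bounded away from zero.*

| Method (scalar form) | Range | Samples |
|---|---|---|
| Centralized, any $n$, $k$, $b_0$, $a_t$ | $1<q\le2$ | $\tilde\Omega(\epsilon^{-2q/(q-1)})$ |
| DADAM | $4/3\le q\le2$ | $\tilde O(\epsilon^{-(6q+4)/(3q-2)})$ |
| DADAM | $1<q\le4/3$ | $\tilde O(\epsilon^{-(3q-2)/(q-1)})$ |
| Variant in Theorem 8(b) | $1<q\le2$ | $\tilde O(\epsilon^{-(3q-2)/(q-1)})$ |

Each upper exponent is strictly below the centralized one when $q<2$. At $q=4/3$ the comparison is $\epsilon^{-6}$ against $\epsilon^{-8}$. In the last row one may take $k=\infty$ and $n=\lceil\rho\Delta/\epsilon^2\rceil$, so the iteration uses neither $q$ nor $\xi$.

## 4 An Extension of DADAM with Shared Second Moments

We return to the setting of Section 3.1 and ask what partial agreement costs. Let $A$ be a nonnegative row-stochastic matrix with positive diagonal, and replace Line 2 of Algorithm 1 by
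$$\upsilon_{i,t}=\beta_2\upsilon_{i,t-1}+(1-\beta_2)\sum_j[A]_{ij}\,g_{j,t}^2.\tag{3}$$
Call a set $I$ of agents *dominating* if every $i$ has $[A]_{ij}>0$ for some $j\in I$. Let $\nu$ be the least size of such a set.

**Theorem 11.** *Under (3), Theorems 4 and 6(a) hold with $n$ replaced by $\nu$ in the exponents of $\delta$, and with constants that may also depend on $A$.*

DADAM has $\nu=n$. Sharing with the two neighbors on a cycle gives $\nu=\lceil n/3\rceil$. Exact agreement, which the consensus step of [15] aims at, gives $\nu=1$ and restores the centralized exponent.

## 5 Conclusion

On a common loss with heavy-tailed noise, separate accumulators improve both the confidence and the sample complexity of adaptive methods. Synchronizing them addresses the bias caused by heterogeneous data, but it has a statistical cost.

Our lower bounds concern the nondecreasing accumulators (1), and we claim no separation from clipped methods or from Adam with a short memory. The convex lower bounds use time-varying losses and a stabilizer $b_0\le\xi$. The nonconvex one uses history-dependent noise and a dimension that grows with $nT$. We leave open the optimal dependence on $\tau$, constraint sets other than boxes, and a coordinatewise version of Theorem 8.

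## 6 Supplementary Material

### 6.1 Auxiliary Lemmas

**Lemma 12 [18].** *Let $M_t$ be a martingale with $M_0=0$, increments at most $B$ in absolute value, and conditional variances summing to at most $v$. Then $\mathbb P(\max_t|M_t|\ge x)\le2\exp(-x^2/(2v+2Bx/3))$.*

For the next two lemmas, fix a coordinate and drop its index. In the scalar form, read $|g|$ as $\|g\|$. Define the harmonic and geometric means of the accumulators, and the associated weights:
$$H_t=\Big(\frac1n\sum_i\frac1{b_{i,t}}\Big)^{-1},\qquad\Gamma_t=\prod_ib_{i,t}^{1/n},\qquad w_{i,t}=\frac{H_t}{nb_{i,t}}.$$
Both means are nondecreasing, $b_0\le H_t\le\Gamma_t$, and $\sum_iw_{i,t}=1$. Also put
$$\theta_{i,t}=1-\frac{b_{i,t-1}}{b_{i,t}},\qquad Z=\max_i\log\frac{b_{i,T}}{b_0},\qquad S_{i,t}=b_0^q+\sum_{s\le t}|g_{i,s}|^q.$$
The gain in confidence comes from part (iii) below: one accumulator has $q$ moments, but $\Gamma_T$ has $nq$.

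**Lemma 13.**

*(i) $(1-\beta_2)g_{i,t}^2/b_{i,t}^2\le\min\{1,2\theta_{i,t}+1/k\}$ and $\sum_t\theta_{i,t}\le Z$.*

*(ii) $b_{i,T}^q\le S_{i,T}$ and $\mathbb Ee^Z\le n(1+T\xi/b_0)$.*

*(iii) For every set $I$ of agents, $\mathbb E\prod_{i\in I}S_{i,T}\le(b_0^q+T\xi^q)^{|I|}$. In particular, $(\mathbb E\Gamma_T^{nq})^{1/(nq)}\le b_0+\xi T^{1/q}$.*

*Proof.* (i) By (1), $(1-\beta_2)g_{i,t}^2\le\upsilon_{i,t}\le b_{i,t}^2-(1-1/k)b_{i,t-1}^2$. Divide by $b_{i,t}^2$ and use $1-x^2\le2(1-x)$. For the second claim, use $\theta_{i,t}\le\log(b_{i,t}/b_{i,t-1})$.

(ii) We have $b_{i,T}^2\le b_0^2+\sum_t\upsilon_{i,t}\le b_0^2+\sum_tg_{i,t}^2\le S_{i,T}^{2/q}$, since $q\le2$. Thus $e^Z\le\sum_iS_{i,T}^{1/q}/b_0$, and $\mathbb ES_{i,T}^{1/q}\le b_0+T\xi$.

(iii) By conditional independence, $\prod_{i\in I}(S_{i,t}+(T-t)\xi^q)$ is a supermartingale. Finally, $\Gamma_T^{nq}\le\prod_iS_{i,T}$ by (ii). ∎

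The weights are correlated with the noise. The next lemma removes them along each sample path.

**Lemma 14.** *For all real numbers $X_{i,t}$,*
$$\sum_{t=1}^T\sum_iw_{i,t}X_{i,t}\le(1+2Z)\max_{i,t}\Big|\sum_{s\le t}X_{i,s}\Big|.$$
*The same holds with $w_{i,t-1}$ in place of $w_{i,t}$.*

*Proof.* Since $b_{i,t}\le b_{i,t+1}$, we have $w_{i,t}\ge w_{i,t+1}H_t/H_{t+1}$. Therefore
$$\sum_i|w_{i,t+1}-w_{i,t}|=2\sum_i(w_{i,t+1}-w_{i,t})_+\le2\Big(1-\frac{H_t}{H_{t+1}}\Big)\le2\log\frac{H_{t+1}}{H_t}.$$
The total variation of the weights is thus at most $2\log(H_T/b_0)\le2Z$. Sum by parts in $t$. ∎

**Lemma 15.** *Let $e_{i,t}=x_{i,t+1}-y_{i,t}$, $s\ge1$ and $V\ge\max_j\|e_j\|_{[s]}$. Then $\|x_i-\bar x\|_{[s]}\le\tau V$, $\|y_i-\bar x\|_{[s]}\le\tau V$, and $\|(y_{i,t+1}-y_{i,t})_{t<T}\|_{[s]}\le3\tau V$. This also holds for each coordinate separately.*

*Proof.* Unrolling the recursion gives
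$$x_{i,t}-\bar x_t=\sum_{h=0}^{t-2}\sum_j\big([W^h]_{ij}-\tfrac1n\big)e_{j,t-1-h}.$$
Minkowski's inequality gives the first bound. The second follows because $y_i$ is a convex combination of the $x_j$. The third follows from the second and $\bar x_{t+1}-\bar x_t=\frac1n\sum_je_{j,t}$. ∎

### 6.2 Proof of Theorem 4

Assumption 3 gives $\|\nabla f_t(x_{i,t})\|_\infty\le\xi$, so ${\bf Reg}_T\le p\xi\gamma T$. This proves the theorem when $a>\gamma\sqrt T$. Assume $a\le\gamma\sqrt T$, and set $u_{T+1}=u_T$ and $\lambda=\xi T^{1/q}$.

In Steps 1–4 we fix a coordinate $d$ and drop its index. Let $\mu_{i,t}$ and $\bar\mu_t$ be the $d$-th partial derivatives of $f_t$ at agent $i$'s iterate and at the network average. For the analysis only, define
$$z_{i,t}=y_{i,t}-u_t,\qquad\tilde g_{i,t}=g_{i,t}\mathbf 1\{|g_{i,t}|\le\lambda\},\qquad\tilde m_{i,t}=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\tilde g_{i,s},$$
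$$\tilde x_{i,t+1}=\Pi\big[y_{i,t}-a\tilde m_{i,t}/b_{i,t}\big],\qquad\tilde e_{i,t}=\tilde x_{i,t+1}-y_{i,t},\qquad o_{i,t}=|x_{i,t+1}-\tilde x_{i,t+1}|.$$

**Step 1: a good event.** With probability at least $1-\delta/2$, for all agents and coordinates,
$$Z\le2\ell,\qquad\sum_t\min\Big\{1,\frac{|g_{i,t}|^q}{\lambda^q}\Big\}\le3\ell,\qquad\max_t\Big|\sum_{s\le t}(\mu_{i,s}-\tilde g_{i,s})z_{i,s}\Big|\le C\ell\gamma\lambda.\tag{4}$$

The first bound fails with probability at most $\delta/(6p)$, by Lemma 13(ii) and Markov's inequality.

In the second, the summands lie in $[0,1]$ and have conditional mean at most $1/T$. The exponential of their sum therefore has mean at most $(1+2/T)^T\le e^2$, and the bound fails with probability at most $\delta/(6np)$.

For the third, $z_{i,t}$ is determined before round $t$ and $|z_{i,t}|\le\gamma$. Moreover,
$$|\mu_{i,t}-\mathbb E_t\tilde g_{i,t}|\le\xi^q\lambda^{1-q}=\lambda/T,\qquad\mathbb E_t\tilde g_{i,t}^2\le\xi^q\lambda^{2-q}=\lambda^2/T.$$
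The bias thus contributes at most $\gamma\lambda$. Lemma 12 with $B=2\gamma\lambda$ and $v=\gamma^2\lambda^2$ gives failure probability at most $\delta/(6np)$.

A union bound proves (4), which we assume from now on. It implies that each agent has at most $3\ell$ rounds with $|g_{i,t}|>\lambda$, and that
$$\|\tilde m_i\|_{[q]}\le\|\tilde g_i\|_{[q]}\le(3\ell)^{1/q}\lambda.\tag{5}$$

**Step 2: the size of the steps.** Since $b_{i,t}$ is nondecreasing, Lemma 13(i) bounds both $|e_{i,t}|$ and $|\tilde e_{i,t}|$ by
$$\min\Big\{\gamma,\ Ca\sum_{s\le t}\beta_1^{t-s}\sqrt{\theta_{i,s}}\Big\}+\frac{Ca}{\sqrt k}.$$
By Young's convolution inequality, the second entry of the minimum has $\|\cdot\|_{[2]}$ norm at most $Ca\sqrt\ell$. Using $\min\{\gamma,x\}^{1/r}\le\gamma^{1/r-2}x^2$, we obtain
$$\|e_i\|_{[1/r]},\ \|\tilde e_i\|_{[1/r]}\le V:=C\ell^rV_0,\qquad V_0:=\gamma^{1-2r}a^{2r}+\frac{aT^r}{\sqrt k}.\tag{6}$$
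Lemma 13(i) also gives $o_{i,t}\le\sum_s\min\{\gamma,Ca\beta_1^{t-s}\}$, where the sum is over $s\le t$ with $|g_{i,s}|>\lambda$. Since $a\le\gamma\sqrt T$, each such $s$ contributes at most $C\gamma\ell$ over all $t$. Hence
$$\sum_to_{i,t}\le C\gamma\ell^2.\tag{7}$$

**Step 3: a weighted regret bound.** The optimality condition of the projection gives
$$\frac a{b_{i,t}}\big(\tilde m_{i,t}z_{i,t}-|\tilde m_{i,t}\tilde e_{i,t}|\big)\le\tfrac12(y_{i,t}-u_t)^2-\tfrac12(\tilde x_{i,t+1}-u_t)^2.$$
Let $\Phi_t=\frac1n\sum_i(x_{i,t}-u_t)^2\le\gamma^2$. Double stochasticity gives $\frac1n\sum_i(y_{i,t}-u_t)^2\le\Phi_t$. Also,
$$(\tilde x_{i,t+1}-u_t)^2\ge(x_{i,t+1}-u_{t+1})^2-2\gamma\big(o_{i,t}+|u_{t+1}-u_t|\big).$$
Average the projection inequality over $i$, multiply by $H_t/a$, and sum over $t$. As $H_t$ is nondecreasing, $\sum_tH_t(\Phi_t-\Phi_{t+1})\le\gamma^2H_T$. With (7), this yields
$$\sum_{t,i}w_{i,t}\big(\tilde m_{i,t}z_{i,t}-|\tilde m_{i,t}\tilde e_{i,t}|\big)\le C\ell^2\,\frac{\gamma H_T}{a}(\gamma+D_{T,d}).\tag{8}$$

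**Step 4: removing the weights.** Let $X_{i,t}=\bar\mu_t(\bar x_t-u_t)-\tilde m_{i,t}z_{i,t}+|\tilde m_{i,t}\tilde e_{i,t}|$. It is the sum of four terms, whose partial sums we bound in absolute value.

- The first is $(\bar\mu_t-\mu_{i,t})(\bar x_t-u_t)+\mu_{i,t}(\bar x_t-y_{i,t})$. Lemma 15 and (6) hold in every coordinate, and $1/r\ge2$. Hence the full vector $x_i-\bar x$ has $\|\cdot\|_{[1/r]}$ norm at most $\sqrt p\,\tau V$. Assumption 2 and Hölder's inequality bound the partial sums by $GT^{1/q}V$.
- The second is $(\mu_{i,t}-\tilde g_{i,t})z_{i,t}$. By (4), its partial sums are at most $C\ell\gamma\lambda$.
- The third is $(\tilde g_{i,t}-\tilde m_{i,t})z_{i,t}=\frac{\beta_1}{1-\beta_1}(\tilde m_{i,t}-\tilde m_{i,t-1})z_{i,t}$. We sum by parts, as in [19]. We have $|\tilde m_{i,t}|\le\lambda$, and the increments of $z_i$ have $\|\cdot\|_{[1/r]}$ norm at most $3\tau V+\gamma^{1-r}D_{T,d}^r$. By (5) and Hölder's inequality, the partial sums are at most $C\gamma\lambda+C\ell^{1/q}\lambda(\tau V+\gamma^{1-r}D_{T,d}^r)$.
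- The fourth is $|\tilde m_{i,t}\tilde e_{i,t}|$. By (5) and (6), its sum is at most $C\ell^{1/q}\lambda V$.

Put $P=1+D_{T,d}/\gamma$. Since $\ell^{1/q}\ell^r=\ell$, all partial sums of $X_i$ are at most $C\ell(GT^{1/q}V_0+\gamma\lambda P^r)$ in absolute value. Considering the cases $a/\gamma\le\sqrt P$ and $a/\gamma>\sqrt P$ shows that $P^r\le P\gamma/a+(a/\gamma)^{2r}$. Lemma 14, (8) and $\sum_iw_{i,t}=1$ now give
$$\sum_t\bar\mu_t(\bar x_t-u_t)\le C\ell^2\Big[\frac{\gamma(H_T+\lambda)}a(\gamma+D_{T,d})+GT^{1/q}V_0\Big].\tag{9}$$

**Step 5: summing over coordinates.** By convexity,
$$f_t(x_{i,t})-f_t(u_t)\le\langle\nabla f_t(\bar x_t),\bar x_t-u_t\rangle+\xi\|x_{i,t}-\bar x_t\|_1.$$
The last term sums over $t$ to at most $p\xi T^{1/q}\tau V$. The inner products are bounded by the sum of (9) over $d$.

By Lemma 13(iii) and Minkowski's inequality, $\sum_d(\gamma+D_{T,d})H_{T,d}$ has $L^{nq}$ norm at most $2\lambda\sum_d(\gamma+D_{T,d})$. By Markov's inequality, it exceeds $(2/\delta)^{1/(nq)}$ times this value with probability at most $\delta/2$. Intersecting the complementary event with (4) completes the proof. ∎

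### 6.3 Proof of Theorem 6

**Upper bound.** Trivially $Q_\delta\le1$. Let $\epsilon=(kT^{2r})^{-1/4}\delta^{-1/(2nq)}$ and $a=\epsilon\sqrt k$. Theorem 4 gives
$$Q_\delta\le C\tau\ell^2\big(\epsilon+(\epsilon^2k/T)^r\big).$$
Since $k\le T^{2r}$, we have $\epsilon\ge T^{-r}$ and $(k/T)^r\le T^{-r(1-2r)}\le\epsilon^{1-2r}$. The second term is therefore at most $\epsilon$.

**Lower bounds.** Fix a nonincreasing schedule. Put $T_1=\lfloor T/2\rfloor$, $a=a_{T_1}$ and $\kappa=\min\{k,T\}$. We use one instance against large $a$ and another against small $a$.

*Large steps.* Let $f_t(x)=s_tx$ with $s_t=\pm1$ and exact gradients. All agents coincide, and both methods reduce to the same single learner. As $\upsilon_t\le1$ and $b_0\le1$, induction in (1) gives $b_t^2\le\min\{k,T+1\}\le2\kappa$.

Draw the signs independently with $\mathbb P(s_t=1)=3/4$. The expected regret against $0$ is then $\frac12\sum_t\mathbb Ex_t$. Let $j\ge1$ be minimal with $\beta_1^j\le1/4$. With probability at least $4^{-j}$, the last $\min\{t,j\}$ signs up to round $t$ are negative, and then $m_t\le-(1-\beta_1)/2$. For $t\le T_1$ this forces $x_{t+1}\ge c\min\{1,a/\sqrt\kappa\}$. Hence some fixed sign sequence gives, with certainty,
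$${\bf Reg}_T\ge cT\min\{1,a/\sqrt\kappa\}.\tag{10}$$

*Small steps.* For $t\le T_1$, let $f_t=0$. The gradients in these rounds are independent. Each equals $\pm M$ with probability $\pi/2$ per sign and is zero otherwise, where $M=\pi^{-1/q}$.

Suppose that, on an event $\mathcal E$ of probability at least $3\delta$, every accumulator is at least $B$ at time $T_1$. Put $\mu=\min\{1,B/(4aT)\}$. Continue with exact gradients in two ways: with $f_t(x)=\mu x$ and comparator $0$, or with $f_t(x)=-\mu x$ and comparator $1$.

Couple the two runs through the same initial noise. Their accumulators are identical, and their momenta differ by at most $2\mu$. Mixing and projection are nonexpansive in the maximum norm. On $\mathcal E$, corresponding iterates therefore differ by at most $2\mu aT/B\le1/2$.

The two regrets thus sum to at least $\mu T/4$ on $\mathcal E$. For one of the two instances, with probability at least $3\delta/2$,
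$${\bf Reg}_T\ge cT\min\{1,B/(aT)\}.\tag{11}$$
For $x,y>0$ we have $\max\{\min(1,x),\min(1,y)\}\ge\min\{1,\sqrt{xy}\}$. If $B\ge c(T\Theta)^{1/q}$, then (10) and (11) give $Q_\delta\ge c\psi(\Theta)$. It remains to choose $\pi$ and $\mathcal E$.

*DADAM.* Let $\mathcal E$ be the event that every agent receives a nonzero gradient by time $T_1$, so that $B=\sqrt{1-\beta_2}\,M$. Put $s=(3\delta)^{1/n}$. Then $s\le1-\frac1{2n}$, and convexity gives $-\log(1-s)\le2s\log(2n)$. The choice $\pi=\min\{1,2s\log(2n)/T_1\}$ yields
$$\mathbb P(\mathcal E)=\big(1-(1-\pi)^{T_1}\big)^n\ge s^n=3\delta.$$
We may take $\Theta=\delta^{-1/n}/\log(3n)$, which proves (a).

*Centralized counterpart.* Let $\pi=6\delta/(nT_1)$, and let $\mathcal E$ be the event that exactly one of the $nT_1$ samples is nonzero. Then $\mathbb P(\mathcal E)\ge6\delta(1-6\delta)\ge3\delta$ and $B=\sqrt{1-\beta_2}\,M/n$. We may take $\Theta=n^{1-q}/\delta$, which proves (b). ∎

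### 6.4 Proof of Theorem 8

We divide the descent inequality by the learning rate, as [9] does for one learner. The Hölder estimate in (14) also has a single-learner analogue in [10].

Put $\zeta_{i,t}=g_{i,t}/b_{i,t}$, $\bar\zeta_t=\frac1n\sum_i\zeta_{i,t}$, $U_t=\frac1n\sum_i\|\zeta_{i,t}\|^2$ and $\nabla_t=\nabla f(\bar x_t)$. In both parts of the theorem, $\bar x_{t+1}=\bar x_t-a\bar\zeta_t$. Define
$$h_t=H_{t-1}\mathbb E_t\bar\zeta_t=\sum_iw_{i,t-1}\mathbb E_t[(1-\theta_{i,t})g_{i,t}].$$
Conditional independence gives $\mathbb E_t\|\bar\zeta_t\|^2\le\|\mathbb E_t\bar\zeta_t\|^2+\mathbb E_tU_t/n$. The full factor $1/n$ is available because each $\zeta_{i,t}$ is bounded, even when $g_{i,t}$ has infinite variance.

Insert this into the descent inequality for $f$ and multiply by $2H_{t-1}/a$. Using $2\langle\nabla_t,h_t\rangle=\|\nabla_t\|^2+\|h_t\|^2-\|h_t-\nabla_t\|^2$, we get
$$\begin{aligned}\|\nabla_t\|^2\le{}&\frac{2H_{t-1}}a\mathbb E_t[f(\bar x_t)-f(\bar x_{t+1})]+\frac{\rho a}nH_{t-1}\mathbb E_tU_t\\&+\big(\rho a\|h_t\|\,\|\mathbb E_t\bar\zeta_t\|-\|h_t\|^2\big)+\|h_t-\nabla_t\|^2.\end{aligned}\tag{12}$$
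We sum over $t$ and take expectations. Lemma 13(ii) gives $\mathbb P(Z>\ell_0+x)\le e^{-x}$, so $\mathbb E(1+Z)^2\le C\ell_0^2$. Lemma 13(i) and $k\ge T$ give $\sum_t\|\zeta_{i,t}\|^2\le1+2Z$.

*The first two terms.* Summation by parts gives $\sum_tH_{t-1}(f(\bar x_t)-f(\bar x_{t+1}))\le\Delta\Gamma_T$. The arithmetic-geometric mean inequality gives $\frac1n\sum_i\theta_{i,t}\le1-\Gamma_{t-1}/\Gamma_t$. Hence
$$\sum_tH_{t-1}U_t\le\sum_t\Gamma_t\Big(2\Big(1-\frac{\Gamma_{t-1}}{\Gamma_t}\Big)+\frac1k\Big)\le3\Gamma_T.$$
By Lemma 13(iii), these two terms contribute at most
$$\Big(\frac{2\Delta}a+\frac{3\rho a}n\Big)\mathbb E\Gamma_T\le5\sqrt{\frac{\rho\Delta}n}\,\big(b_0+\xi T^{1/q}\big).$$

*The third term.* It is at most $\rho^2a^2\|\mathbb E_t\bar\zeta_t\|^2/4\le\rho^2a^2\mathbb E_tU_t/4$, so it contributes at most $C\rho^2a^2\ell_0$.

*The fourth term.* Write
$$h_t-\nabla_t=\sum_iw_{i,t-1}\big(\nabla f(x_{i,t})-\nabla_t\big)-\sum_iw_{i,t-1}\mathbb E_t[\theta_{i,t}g_{i,t}].$$
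By Jensen's inequality and Lemmas 14 and 15, the squared norms of the first sum total at most
$$\rho^2\sum_{t,i}w_{i,t-1}\|x_{i,t}-\bar x_t\|^2\le\rho^2a^2\tau^2(1+2Z)^2.\tag{13}$$
For the second sum, note that $\theta_{i,t}^{1/r}\le\theta_{i,t}$ and $\sum_iw_{i,t-1}\theta_{i,t}=1-H_{t-1}/H_t$. Hölder's inequality gives
$$\Big\|\sum_iw_{i,t-1}\mathbb E_t[\theta_{i,t}g_{i,t}]\Big\|\le\xi\Big(\mathbb E_t\Big[1-\frac{H_{t-1}}{H_t}\Big]\Big)^r.\tag{14}$$
We have $\sum_t(1-H_{t-1}/H_t)\le Z$ and $2r\le1$. By Jensen's inequality, the expected squares in (14) total at most $\xi^2T(\mathbb EZ/T)^{2r}$.

Since $\rho^2a^2=n\rho\Delta$, collecting these bounds and dividing by $T$ proves (a).

In (b), the third term of (12) equals $(\rho a/H_{t-1}-1)\|h_t\|^2\le0$. Also,
$$x_{i,t}-\bar x_t=-a\sum_{h=1}^{t-1}\sum_j\big([W^{Jh}]_{ij}-\tfrac1n\big)\zeta_{j,t-h}.$$
As $\sigma_2^J\le1/(2n)$, we may replace $\tau$ in (13) by $\sum_{h\ge1}\sqrt n\,\sigma_2^{Jh}\le n^{-1/2}$. This proves (b). ∎

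### 6.5 Proof of Theorem 9

Put $\Lambda=5+\log_2(nT)$ and $\epsilon^2=(nT)^{-r}/(16\Lambda^2)$. The objective consists of long ramps of slope $\epsilon$. Small learning rates cannot finish a ramp. Large ones allow the noise either to move the iterate to the top of a new ramp or to double the accumulator.

**The objective.** Fix three smooth functions whose first two derivatives are bounded by absolute constants:

- a radial $\chi:\mathbb R^n\to[0,1]$, equal to $0$ for $\|z\|\le1/2$ and to $1$ for $\|z\|\ge1$;
- $\phi:\mathbb R\to[0,3]$, with $\phi(s)=2-s$ on $[0,1]$;
- a nondecreasing $\omega$, equal to the identity on $[0,3]$ and constant on $[4,\infty)$.

The variables are $s_j\in\mathbb R$ and $z_j\in\mathbb R^n$ for $j\in[T]$, together with an unused block $z_*\in\mathbb R^n$. With the convention $\chi(z_0)=1$, let
$$F=\sum_{j=1}^T\chi(z_{j-1})\big(1-\chi(z_j)\big)\phi(\epsilon s_j),\qquad f=\omega(F).$$
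Each block occurs in at most two summands, so $\nabla^2F$ has operator norm at most an absolute constant $L_0$. Since $F\ge0$, we have $\|\nabla F\|^2\le2L_0F$. It follows that $f$, $\nabla f$ and
$$\nabla^2f=\omega'(F)\nabla^2F+\omega''(F)\nabla F\nabla F^\top$$
are bounded by absolute constants.

Say that a point is *on ramp $j$* if $\epsilon s_j\in[0,1]$, $\|z_l\|\ge1$ for $l<j$, $z_l=0$ for $l\ge j$, and $s_l=0$ for $l>j$. At such a point, the only nonzero entry of $\nabla f$ is $\partial f/\partial s_j=-\epsilon$. We start at $x_1=0$, on ramp 1. It suffices to show that $x_1,\dots,x_T$ all lie on ramps.

**The oracle.** Off the ramps, gradients are exact. Suppose $x_t$ is on ramp $j$. Let $b_t^\circ\ge\epsilon$ be the value that $b_t$ would take with an exact gradient, and put $\eta_t=a_t/b_t^\circ$. Call the round *fast* if $\eta_t\ge\eta_*:=1/(4T\epsilon^2)$. In other rounds, gradients are exact.

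In a fast round, put $M_t=4/\eta_t$. Independently, with probability $\min\{1,(nM_t)^{-q}\}$, agent $i$ adds $\pm nM_t$ with a fair sign to the $i$-th entry of one block of its gradient. That block is $z_j$ if $a_t\ge2$, and $z_*$ otherwise. The noise is centered and has $q$-th moment at most one, so Assumption 3 holds with an absolute $\xi$.

Call the round a *hit* if some agent adds noise. The averaged noise then has norm $N\ge M_t$, and (1) gives $N^2\le b_t^2\le(b_t^\circ)^2+N^2$.

**The effect of a hit.** If $a_t\ge2$, then $b_t^\circ=a_tM_t/4\le a_tN/4$. The new value of $\|z_j\|$ is
$$\frac{a_tN}{b_t}\ge\frac{a_t}{\sqrt{1+a_t^2/16}}>1.$$
For $t<T$, the next iterate is therefore on ramp $j+1$, with $s_{j+1}=0$.

If $a_t<2$, then $b_t\ge M_t>2b_t^\circ$, and $\epsilon s_j$ increases by $a_t\epsilon^2/b_t\le2\epsilon$. At such a hit, $\epsilon\le b_t^\circ\le2/\eta_*=8T\epsilon^2$. The accumulator never decreases, so there are at most $1+\log_2(8T)\le\Lambda-1$ hits of this kind.

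**Progress between hits.** A round without a hit increases $\epsilon s_j$ by $\eta_t\epsilon^2$. Rounds that are not fast contribute at most $T\eta_*\epsilon^2=1/4$ in total. In a fast round, the conditional probability of no hit is at most
$$\exp\big(-n^{1-q}4^{-q}\eta_t^q\big)\le\exp\big(-n^{1-q}4^{-q}\eta_*^{q-1}\eta_t\big)=\exp\big(-4\Lambda^{2q}\eta_t\epsilon^2\big).$$

Given the history before a round $t_0$, the continuation without hits is deterministic. The probability of following it on a ramp until its fast rounds contribute $1/(4\Lambda)$ is thus at most $e^{-\Lambda}$. By a union bound over $t_0$, with probability at least $1-Te^{-\Lambda}\ge31/32$ this never happens.

On that event, the time spent on any one ramp splits into at most $\Lambda$ stretches without hits. Until the iterate moves to the next ramp,
$$\epsilon s_j\le\frac14+\Lambda\cdot\frac1{4\Lambda}+2\epsilon\Lambda\le1.$$
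Hence no iterate leaves the ramps, and $\|\nabla f(x_t)\|=\epsilon$ for all $t\le T$. ∎

### 6.6 Proof of Corollary 10

The first row follows from Theorem 9, since $2/r=2q/(q-1)$.

For the middle rows take $b_0=1$, and note that $\tau=O(\log(2n))$. The right side of (2) is then
$$\tilde O\big(n^{-1/2}T^{-r}+T^{-2r}+n/T\big).$$
If $r\ge1/4$, take $T\asymp\epsilon^{-6/(1+2r)}$ and $n\asymp\epsilon^2T$. If $r\le1/4$, take $T\asymp\epsilon^{-1/r}$ and $n\asymp\epsilon^{-2}$. In each case all three terms are $O(\epsilon^2)$, and $nT$ has the stated exponent.

For the last row, Theorem 8(b) gives $\tilde O(n^{-1/2}T^{-r}+T^{-2r}+1/T)$, so the second choice works for every $r\le1/2$. In all cases, enlarging $T$ by a polylogarithmic factor absorbs the constants and logarithms. ∎

### 6.7 Proof of Theorem 11

Under (3), $\upsilon_{i,t}\ge(1-\beta_2)[A]_{ii}g_{i,t}^2$. Lemma 13(i) therefore holds with $(1-\beta_2)[A]_{ii}$ in place of $1-\beta_2$. Moreover,
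$$b_{i,T}^2\le\sum_j[A]_{ij}\Big(b_0^2+\sum_tg_{j,t}^2\Big)\le\max_{j:\,[A]_{ij}>0}S_{j,T}^{2/q},$$
so the bound on $\mathbb Ee^Z$ is unchanged. Lemmas 14 and 15 and the product bound in Lemma 13(iii) are unaffected.

The $\nu-1$ agents with the largest $S_{j,T}$ do not form a dominating set. Some agent $i$ thus gives all of them zero weight, and its $b_{i,T}^q$ is at most the $\nu$-th largest $S_{j,T}$. Since $H_T\le nb_{i,T}$,
$$\mathbb EH_T^{\nu q}\le n^{\nu q}\sum_{|I|=\nu}\mathbb E\prod_{j\in I}S_{j,T}\le n^{\nu q}\binom n\nu(2T\xi^q)^\nu.$$
Using the $L^{\nu q}$ norm in Step 5 of Section 6.2 proves the analogue of Theorem 4. The tuning in Section 6.3 then gives the upper bound on $Q_\delta$.

For the lower bound, (10) and (11) remain valid: in the first instance all agents coincide, and in the second the two runs have the same squared gradients. Let $\mathcal E$ be the event that every member of a fixed minimum dominating set receives a nonzero gradient by time $T_1$. Choose $\pi$ as for DADAM, with $\nu$ in place of $n$. Then $\mathbb P(\mathcal E)\ge3\delta$, and on $\mathcal E$ every accumulator is at least $cM$, with $c$ depending on the smallest positive entry of $A$. Hence $Q_\delta\ge c\,\psi(\delta^{-1/\nu})$. ∎
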